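# ROBUST REALIZATION OF DECISION HANKEL MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A controller needs a state that it can update, and its environment rarely has exact low rank. We determine when approximate low rank of the *decision Hankel matrix*, the table of policy-tree values at all histories, yields a small recurrent model. Suppose that, under every weighting of rows and columns, the singular values after the $d$-th sum to at most $\xi$. We construct a time-invariant model with $O(d)$ coordinates and $O(|\mathcal A||\mathcal O|d^2)$ parameters that reproduces the value of every policy tree to within $O(\xi\sqrt{|\mathcal A||\mathcal O|}/(1-\gamma))$. No spectral gap, conditioning or mixing is assumed, and the observations may be arbitrarily hard to predict. If the matrix is entrywise within $\varepsilon$ of rank $d$, the error for fixed alphabets is $O(\varepsilon\sqrt d/(1-\gamma))$. Up to logarithmic factors, no model of polynomial description length does better, whatever its architecture. With weaker error bounds, we also give an explicit Kalman-type filter and a polynomial-time learner that uses noisy returns and counterexamples.

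## 1 INTRODUCTION

An agent types an $n$-bit word and then types it again. It is paid if the two copies agree and the word is on a fixed list. Stop the agent at any moment: either its past or its plan contains a whole copy, and that side can consult the list alone. What remains is an equality test, which a short fingerprint approximates. The matrix of payoffs, indexed by pasts and plans, is therefore close to low rank. Yet the list is arbitrary, so a model that predicts the payoffs needs $2^n$ bits.

Anonymous (2026) introduce the decision Hankel matrix and show that its rank is the least dimension of a code from which all policy-tree values are exactly linear. They suggest that its spectrum should reveal how many coordinates a learned state needs. Two obstacles separate their theorem from that suggestion. Rank is destroyed by any perturbation, and their code is a function of the whole history, with no update rule.

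At exact rank, classical realization theory supplies linear updates (Carlyle & Paz, 1971; Fliess, 1974). At approximate rank, truncated updates can fail badly even when the discarded singular values are tiny (Kulesza et al., 2014). The typing example shows that sometimes no small model exists at all.

We ask *how fast the spectrum must decay for a small recurrent model to exist*. Our contributions are:

1. **Robust realization.** A small spectral tail gives a recurrent model of proportional error, simultaneously for all policy trees (Section 3).
2. **An explicit filter.** A self-normalizing Kalman recursion maintains a state adequate for near-optimal decisions, in $O(d^3)$ operations per step and without predicting observations (Section 4.1).
3. **Learning from returns.** A model can be learned in polynomial time from noisy tree values and $\tilde O(d)$ counterexamples (Section 4.2).
4. **The price of a small model.** The amplification $\sqrt d/(1-\gamma)$ is optimal up to logarithmic factors. Singular values decaying like $i^{-s}$ guarantee polynomial-size models for $s>1$, and not for $s=1$ (Section 5).

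## 2 Related Work

**Predictive and value-directed states.** Predictive states (Littman et al., 2001), value-directed compression (Poupart & Boutilier, 2002) and reward-predictive states (Baisero & Amato, 2021) give exact linear reductions. Approximate information states bound value loss once an encoder with small one-step errors is given (Subramanian et al., 2022). We assume only a spectral property of values and construct the encoder.

**Model reduction.** For linear time-invariant systems, balanced truncation has error at most twice the sum of the discarded Hankel singular values (Glover, 1984). Its extension to switched systems requires common quadratic Gramians (Petreczky et al., 2013). For weighted automata there are $\ell_2$ truncation bounds (Balle et al., 2019) and an optimal theory for one-letter alphabets (Balle et al., 2021). Corollary 2 is a tail-sum bound for arbitrary alphabets and feedback policies. It pays for this generality with a nonlinear update and a hypothesis over all weightings.

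**From local to global low rank.** Tensor-train truncation is stable in Frobenius norm (Oseledets, 2011). In maximum norm (Savostyanov, 2014) and trace norm (Guth Jarkovský et al., 2020), dyadic arguments give linear models with a loss of $d^{O(\log H)}$ at length $H$.

The closest work concerns sequence distributions. Liu & Moitra (2025) control error growth by convex projection. Golowich et al. (2025) learn language models whose logits have approximately low rank on average, with polynomial loss. The idea of choosing all intermediate states by one convex program and then telescoping appears in their work. Our guarantee is uniform over policies, does not model the observation law, and has the optimal loss.

**Designs and queries.** Our weighting is a regularized, two-sided version of optimal design (Kiefer & Wolfowitz, 1960) and of the maximal-volume principle (Goreinov & Tyrtyshnikov, 2001). The learner is a robust counterpart of exact automaton learning (Beimel et al., 2000). A factor $\sqrt d$ is known to govern query complexity with *given* misspecified features (Du et al., 2020; Lattimore et al., 2020). Our lower bound shares their use of a low-rank approximation of the identity, but concerns the existence of a short model.

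## 3 Realization from the Spectrum

### 3.1 Setting

Let $\mathcal A$ and $\mathcal O$ be finite, and let $\mathcal H=(\mathcal A\times\mathcal O)^*$ be the set of histories, with empty history $\varnothing$. A *process* specifies observation probabilities $p(o\mid h,a)$ and mean rewards $r(h,a)\in[0,1]$. Fix $\gamma\in(0,1)$ and put $B=1/(1-\gamma)$. Every finite POMDP is such a process: giving reward zero after impossible histories only adds zero rows to the matrix below.

A finite policy tree is either $\perp$ or $\sigma=(a,(\sigma_o)_{o\in\mathcal O})$. The decision Hankel matrix is defined by $D(h,\perp)=0$ and
$$D(h,\sigma)=r(h,a)+\gamma\sum_o p(o\mid h,a)\,D(hao,\sigma_o).\tag{1}$$
Write $V(\sigma)=D(\varnothing,\sigma)$ and $V^\star(h)=\sup_\sigma D(h,\sigma)$. The discounted weight of a history is given by $w(\varnothing)=1$ and $w(hao)=\gamma p(o\mid h,a)w(h)$. The *nodes* of a tree are the histories at which it acts; their weights sum to at most $B$. Euclidean norms are written $|\cdot|$.

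**Definition 1** (Effective decision rank)**.** *A* weighting *is a pair of probability distributions, $\mu$ on histories and $\nu$ on trees. Its singular values $s_1\ge s_2\ge\cdots$ are those of the matrix $\sqrt{\mu(h)}\,D(h,\sigma)\sqrt{\nu(\sigma)}$. The process has* effective rank at most $d$ at resolution $\tau$ *if every weighting satisfies*
$$\sum_i\min\{1,\;s_i^2/\tau^2\}\le d.$$

Throughout, $d\ge1$ is an integer and $0<\tau\le1$.

**Definition 2** (Model)**.** *A model $\theta$ of dimension $k$ consists of vectors $x_0,\rho_a\in\mathbb R^k$, matrices $A_{a,o}\in\mathbb R^{k\times k}$, a symmetric positive definite matrix $S$, and scalars $\alpha,\beta>0$. A* labeling *$y$ of a tree puts a vector $y_h$ at each node. With $a(h)$ the action at node $h$, define*
$$\operatorname{ret}(y)=\sum_h\langle y_h,\rho_{a(h)}\rangle,\qquad \operatorname{cost}(y)=\alpha\sum_h|y_h|+\beta\sum_{h\to hao}\big|S(y_{hao}-A_{a,o}y_h)\big|,$$
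*where the last sum runs over edges between nodes. The model value $V_\theta(\sigma)$ is the return of a labeling that minimizes cost, to within $\alpha$, subject to $y_\varnothing=x_0$.*

Computing $V_\theta(\sigma)$ is a second-order cone program with one vector per node. All results hold for any choice of near-minimizer.

### 3.2 Approximate sufficiency with a recurrent state

**Theorem 1** (Robust realization)**.** *Let a process have effective rank at most $d$ at resolution $\tau$, and put*
$$\Delta=600\,\tau d\,B\sqrt{|\mathcal A||\mathcal O|}.$$
*There is a model $\theta$ of dimension at most $2d$ with the following properties.*

(i) ***Evaluation.*** *$|V_\theta(\sigma)-V(\sigma)|\le\Delta$ for every finite tree $\sigma$.*

(ii) ***Recurrence.*** *The model determines a positively homogeneous map $N$ such that the states*
$$x(\varnothing)=x_0,\qquad x(hao)=N\big(A_{a,o}\,x(h)\big),$$
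*used as labels, have return within $\Delta$ of $V(\sigma)$ on every finite tree $\sigma$.*

(iii) ***Decoding.*** *There are vectors $v_\sigma$ such that, for every deterministic policy and every $t$,*
$$\sum_h\sup_\sigma\big|\langle x(h),v_\sigma\rangle-w(h)D(h,\sigma)\big|\le3\Delta,$$
*where $h$ ranges over the length-$t$ histories consistent with the policy.*

(iv) ***Planning.*** *A tree that maximizes the return in (ii) to within $\delta$ has value at least $V^\star(\varnothing)-2\Delta-\delta$.*

The state tracks tree values multiplied by $w(h)$. That factor does not affect which action is best, so the model never needs to compute it.

**Corollary 2** (Tail sums and entrywise error)**.** *Let $\xi,\varepsilon\in(0,1]$. Conclusions (i)–(iv) hold in each of the following cases.*

| Hypothesis | Dimension at most | Error $\Delta$ |
|---|---|---|
| $\sum_{i>d}s_i\le\xi$ for every weighting | $4d$ | $O\big(\xi B\sqrt{\lvert\mathcal A\rvert\lvert\mathcal O\rvert}\big)$ |
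| $D$ is entrywise within $\varepsilon$ of rank $d$ | $4d$ | $O\big(\varepsilon B\sqrt{d\lvert\mathcal A\rvert\lvert\mathcal O\rvert}\big)$ |
| $D$ is entrywise within $\varepsilon$ of rank $d$ | $d$ | $O(\varepsilon Bd)$, for any alphabets |

### 3.3 Why the errors do not compound

The argument never bounds a product of the matrices $A_{a,o}$. We choose a weighting that nearly maximizes a regularized determinant, among weightings in which histories pass mass to their successors and trees pass mass to their backups. Under this weighting, one set of least-squares matrices approximately propagates history codes forward *and* tree decoders backward.

Pair the true decoders with an arbitrary labeling. The pairing telescopes, so the error of the labeling is at most its cost. The true history codes form a labeling of small cost. Hence the cheapest labeling is accurate too, although it may be far from the true codes. Appendix A contains the details.

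## 4 Filtering and Learning

### 4.1 An explicit filter

The map $N$ is defined by a Bellman equation, and we do not claim that it is efficiently computable. The following update is.

**Algorithm 1** Self-normalizing filter

> Start with $x=x_0$ and $P=0$. On receiving $(a,o)$:
> 1. Set $q=|Sx|$. If $q=0$, leave the state unchanged.
> 2. Otherwise set $W=(I+\alpha^2P/q^2)^{-1}$ and update
> $$x\leftarrow A_{a,o}Wx,\qquad P\leftarrow A_{a,o}WPA_{a,o}^\top+(q/\beta)^2S^{-2}.$$

This is a Kalman filter that is repeatedly given a noisy reading of zero. Both noise levels are scaled by its own estimate. Let $\hat x(h)$ be its state after $h$, and define
$$\operatorname{err}(h)=\inf_{\lambda\ge0}\,\sup_\sigma\big|D(h,\sigma)-\lambda\langle\hat x(h),v_\sigma\rangle\big|.$$

**Theorem 3** (Filtering without observation prediction)**.** *For the model of Theorem 1, put $L=\lceil B\ln(2B/\tau)\rceil$ and $\zeta=C\big(d^{3/2}|\mathcal O|B\sqrt L\,\Delta\big)^{1/2}$, where $C$ is a universal constant. Under every deterministic policy,*
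$$\gamma^t\,\mathbb E[\operatorname{err}(h_t)]\le\zeta\qquad\text{for all }t.$$
*The policy that picks an action $a$ maximizing $\sup\{\langle\hat x(h),v_\sigma\rangle:\sigma\text{ has root action }a\}$ has regret $O(L\zeta)$.*

### 4.2 Learning from tree returns

A *value query* $(h,\sigma)$ returns $D(h,\sigma)$ with an arbitrary error of at most $\tau$. Averaging rollouts from a reset to $h$ provides such an answer with high probability. After proposing a model, the learner receives a tree on which the target accuracy fails, if there is one.

**Theorem 4** (Robust learning)**.** *Let the process have effective rank at most $d$ at resolution $\tau$, and put $K=2+\lceil(d+1)\log_2(e+B^2/\tau^2)\rceil$. After fewer than $K$ counterexamples, a learner finds a model of dimension at most $d+1$ with*
$$\sup_\sigma|V_\theta(\sigma)-V(\sigma)|\le90\,|\mathcal O|K^{3/2}\tau B.$$
*It uses a number of value queries and matrix operations polynomial in $K$, $|\mathcal A|$, $|\mathcal O|$ and the size of the largest counterexample.*

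For fixed alphabets, this exceeds the error of Theorem 1 by a factor $\tilde O(\sqrt d)$. No smallest singular value appears.

## 5 The Price of a Small Model

**Theorem 5** (Description-length threshold)**.**

(i) ***Upper bound.*** *For processes of effective rank at most $d$ at resolution $\tau$, the function $V$ can be specified to uniform error $3\Delta$ using*
$$O\big(|\mathcal A||\mathcal O|d^2\log(2d|\mathcal A||\mathcal O|B/\tau)\big)\ \text{bits}.$$

(ii) ***Lower bound.*** *Let $n$ be an integer with $1\le n\le\min\{d,B\}/4$, and let $0<\varepsilon\le d^{-1/2}$. There are $2^{2^n}$ finite POMDPs with two actions and one observation such that each has $D$ entrywise within $\varepsilon$ of rank $d$, and any two satisfy*
$$\sup_\sigma|V(\sigma)-V'(\sigma)|>\frac{\varepsilon B\sqrt d}{24n^2}.$$
*Reaching half this error therefore requires $2^n$ bits, for any representation.*

Take $d$, $B$ and $1/\varepsilon$ large and polynomially related, and take $n=\lceil\log^2d\rceil$. Error $O(\varepsilon B\sqrt d)$ is then achievable with $\tilde O(d^2)$ bits. Improving it by a suitable factor of order $\log^4d$ requires superpolynomially many.

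**Corollary 6** (The critical decay rate)**.** *Suppose $s_i\le c\,i^{-s}$ for every weighting, with $c\ge1$. For each fixed $s>1$, uniform accuracy $\delta\in(0,1]$ is achievable with dimension and description length polynomial in $c,B,|\mathcal A|,|\mathcal O|$ and $1/\delta$. For $s=1$, $c=32n^2$ and $B=4n$, accuracy $1/2$ can require $2^n$ bits.*

## 6 Implications for Latent Prediction

**Sum the tail.** The suggestion of Anonymous (2026) is correct when the discarded singular values have a small sum under every weighting. It is not enough that each of them is small.

**Correct the state at run time.** The matrices in Theorem 1 are ordinary least-squares estimates under a suitable weighting. Their products need not be stable, because the model may pay to move its state.

**What remains open.** We do not know whether a purely linear recurrence of polynomial size achieves polynomial amplification. Nor do we know whether an efficient filter or learner attains the error of Theorem 1, or the optimal dependence on the alphabets. None of our results makes planning efficient.

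## 7 Conclusion

The passage from a Hankel matrix to a recurrent model survives approximation, for all feedback policies at once and without a model of the observations. For fixed alphabets, its cost is the spectral tail times the effective horizon. For entrywise perturbations the resulting amplification is optimal up to logarithmic factors.

## A ROBUST REALIZATION THEORY

### A.1 Certificates

A *certificate* for a model consists of vectors $u(h)$ and $v_\sigma$, with $u(\varnothing)=x_0$ and $v_\perp=0$, such that
$$|u(h)|\le\beta,\qquad|S^{-1}v_\sigma|\le\beta,\tag{C1}$$
$$\sum_o\big|S\big(\gamma p(o\mid h,a)u(hao)-A_{a,o}u(h)\big)\big|\le\alpha,\tag{C2}$$
$$\Big|v_\sigma-\rho_a-\sum_oA_{a,o}^\top v_{\sigma_o}\Big|\le\alpha\quad\text{for }\sigma=(a,(\sigma_o)_o),\tag{C3}$$
$$|\langle x_0,v_\sigma\rangle-V(\sigma)|\le\alpha.\tag{C4}$$

**Lemma 7** (Telescoping)**.** *Suppose (C1)–(C4) hold at the nodes of a tree $\sigma$ and for its subtrees. Every labeling $y$ of $\sigma$, with any root label, satisfies*
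$$|\operatorname{ret}(y)-\langle y_\varnothing,v_\sigma\rangle|\le\operatorname{cost}(y).\tag{2}$$
*The labeling $y_h=w(h)u(h)$ has cost at most $2\alpha\beta B$. Consequently $|V_\theta(\sigma)-V(\sigma)|\le2\alpha\beta B+2\alpha$.*

*Proof.* Let $z$ be the root label and $z_o$ the labels of its children. With sums over the $o$ for which $\sigma_o\ne\perp$,
$$\begin{aligned}\langle z,v_\sigma\rangle={}&\langle z,\rho_a\rangle+\sum_o\langle z_o,v_{\sigma_o}\rangle\\&+\sum_o\langle A_{a,o}z-z_o,v_{\sigma_o}\rangle+\Big\langle z,\;v_\sigma-\rho_a-\sum_oA_{a,o}^\top v_{\sigma_o}\Big\rangle.\end{aligned}$$
By (C1) and (C3), the second line has absolute value at most $\beta\sum_o|S(z_o-A_{a,o}z)|+\alpha|z|$. Induction on depth gives (2).

For $y_h=w(h)u(h)$, conditions (C1) and (C2) charge at most $2\alpha\beta w(h)$ to a node and its outgoing edges. These charges sum to at most $2\alpha\beta B$. Apply (2) to a near-minimizer and use (C4). □

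### A.2 Constructing a Certificate

For a bounded function $f$ on histories, put $(G_{a,o}f)(h)=\gamma p(o\mid h,a)f(hao)$. Let
$$\mathcal C=\{D(\cdot,\sigma)-D(\cdot,\sigma'):\sigma,\sigma'\text{ finite trees}\}.$$
This set is countable and symmetric. It contains $0$ and every column of $D$, and its members are bounded by $B$. Subtracting two instances of (1) with the same root action gives
$$c_o\in\mathcal C\text{ for all }o\quad\Longrightarrow\quad\sum_oG_{a,o}c_o\in\mathcal C.\tag{3}$$

**Proposition 8** (Two-sided consistency)**.** *Under the hypothesis of Theorem 1, set $\alpha=32\tau\sqrt{d|\mathcal A||\mathcal O|}$ and $\beta=8\sqrt d$. There are $k\le2d$, a positive diagonal matrix $S$, vectors $u(h)\in\mathbb R^k$, matrices $A_{a,o}$, and a linear map $v$ from bounded functions to $\mathbb R^k$ such that, for all $h$, $a$, $x$ and all $c,c_o\in\mathcal C$:*

(a) *$|u(h)|\le\beta$, $\ |S^{-1}v(c)|\le\beta$, and $|Sx|\le\sup_{c\in\mathcal C}|\langle x,v(c)\rangle|$;*

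(b) *(C2) holds;*

(c) *$\big|v\big(\sum_oG_{a,o}c_o\big)-\sum_oA_{a,o}^\top v(c_o)\big|\le\alpha$;*

(d) *$|\langle u(\varnothing),v(c)\rangle-c(\varnothing)|\le\alpha$.*

*Moreover $\|S\|\le B$, $\|A_{a,o}\|\le\beta$ and $|v(f)|\le\sup|f|$.*

*Proof.* **Step 1: the spectrum of differences.** Given distributions $\mu$ on $\mathcal H$ and $\nu$ on $\mathcal C$, let $T:L^2(\nu)\to L^2(\mu)$ be the Hilbert–Schmidt operator with kernel $(h,c)\mapsto c(h)$. In this proof, $s_i$ denotes its singular values. By the Eckart–Young theorem, any Hilbert–Schmidt operator $Z$ satisfies
$$\sum_i\min\{1,s_i(Z)^2/\tau^2\}=\min_X\big\{\operatorname{rank}X+\|Z-X\|_{\rm HS}^2/\tau^2\big\}.\tag{4}$$
Fix a representation of each $c$ as a difference of columns. Then $T=T_1-T_2$, where each $T_j$ has the singular values of a weighting of $D$. Subtract the two minimizers in (4), and apply (4) to $T$ at resolution $\omega=2\tau$. This gives
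$$\sum_i\frac{s_i^2}{s_i^2+\omega^2}\le\sum_i\min\{1,s_i^2/\omega^2\}\le2d.\tag{5}$$

**Step 2: choosing the weighting.** Define two Markov kernels.

- $\mathsf K$ sends $h$ to $hao$, with $a$ uniform and $o\sim p(\cdot\mid h,a)$.
- $\mathsf K'$ sends $c$ to $\sum_o\chi_oG_{a,o}c$, with $a$ uniform and independent fair signs $\chi_o$. It stays in $\mathcal C$ by (3).

Call $\mu$ and $\nu$ *admissible* if
$$\mu\ge\tfrac14\delta_\varnothing+\tfrac12\mu\mathsf K,\qquad\nu\ge\tfrac12\nu\mathsf K'.\tag{6}$$
Both conditions are convex. The probability distributions
$$\mu^h=\sum_{j\ge0}2^{-j-2}(\delta_\varnothing+\delta_h)\mathsf K^j,\qquad\nu^c=\sum_{j\ge0}2^{-j-1}\delta_c(\mathsf K')^j$$
are admissible, and give mass at least $1/4$ to $h$ and $c$ respectively.

The potential $\Phi=\ln\det(I+T^*T/\omega^2)$ is at most $B^2/\omega^2$. Fix an admissible pair whose potential is within $\ln3-1>0$ of the supremum over admissible pairs. Let $m_h\in L^2(\nu)$ be the row $c\mapsto c(h)$, so that $T^*T=\mathbb E_\mu[m_h\otimes m_h]$. We claim that, for **all** $h\in\mathcal H$ and $c\in\mathcal C$,
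$$\ell(h):=\langle m_h,(T^*T+\omega^2)^{-1}m_h\rangle_\nu\le32d,\qquad\langle c,(TT^*+\omega^2)^{-1}c\rangle_\mu\le32d.\tag{7}$$

Put $b=1/(4d)$ and replace $\mu$ by $(1-b)\mu+b\mu^h$. The new Gram operator dominates $(1-b)T^*T+(b/4)\,m_h\otimes m_h$. By (5) and the bound $\ln(1-z)\ge-2z$ on $[0,\frac12]$, the factor $1-b$ changes the potential by
$$\sum_i\ln\Big(1-\frac{b\,s_i^2}{s_i^2+\omega^2}\Big)\ge-1.$$
The rank-one term then adds at least $\ln(1+b\ell(h)/4)$. Near-maximality forces $1+\ell(h)/(16d)\le3$, which is the first bound. The second follows in the same way from $\nu^c$ and $TT^*=\mathbb E_\nu[c\otimes c]$.

**Step 3: coordinates.** Keep the $k$ singular values that exceed $\omega$; by (5), $k\le2d$. Let $S$ be their diagonal matrix. Let $\varphi$ and $\psi$ be the $\mathbb R^k$-valued functions formed by the corresponding left and right singular functions. Define
$$u(h)=S^{-1}\mathbb E_{c\sim\nu}[c(h)\psi(c)],\qquad v(f)=\mathbb E_\mu[f\varphi],\qquad R(h,f)=f(h)-\langle u(h),v(f)\rangle.$$

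On the support of $\mu$ we have $u=\varphi$, and on the support of $\nu$ we have $v=S\psi$. Hence $R(h,\cdot)$ is the component of $m_h$ orthogonal to the coordinates of $\psi$. Likewise $R(\cdot,c)$ is the component of $c$ orthogonal to the coordinates of $\varphi$.

For kept singular values, $s_i^2+\omega^2\le2s_i^2$. On the orthogonal complement, $T^*T+\omega^2\preceq2\omega^2$, and similarly for $TT^*$. So (7) gives
$$|u(h)|^2+\omega^{-2}\|R(h,\cdot)\|_\nu^2\le64d,\qquad|S^{-1}v(c)|^2+\omega^{-2}\|R(\cdot,c)\|_\mu^2\le64d.$$
Together with $|Sx|^2=\mathbb E_\nu\langle x,v(c)\rangle^2$, this proves (a). It also gives
$$\|R(h,\cdot)\|_\nu^2\le256\tau^2d,\qquad\|R(\cdot,c)\|_\mu^2\le256\tau^2d.\tag{8}$$
Since $\mu(\varnothing)\ge1/4$, part (d) follows.

**Step 4: forward consistency.** Set
$$A_{a,o}=\mathbb E_{g\sim\mu}\big[\gamma p(o\mid g,a)\,u(gao)\,u(g)^\top\big].\tag{9}$$
For every history $g$, we have $\gamma p(o\mid g,a)Su(gao)=\mathbb E_\nu[\psi(c)(G_{a,o}c)(g)]$. Using this both at $h$ and inside (9) yields
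$$S\big(\gamma p(o\mid h,a)u(hao)-A_{a,o}u(h)\big)=\mathbb E_\nu\big[\psi(c)R(h,G_{a,o}c)\big].$$
By Bessel's inequality, the squared norm of this vector is at most $\mathbb E_\nu R(h,G_{a,o}c)^2$.

The residual $R(h,\cdot)$ is linear, so the random signs in $\mathsf K'$ remove all cross terms. Then (6) gives
$$\sum_o\mathbb E_\nu R(h,G_{a,o}c)^2\le2|\mathcal A|\,\|R(h,\cdot)\|_\nu^2.$$
By Cauchy–Schwarz and (8), the left side of (C2) is at most $(512\tau^2d|\mathcal A||\mathcal O|)^{1/2}\le\alpha$.

**Step 5: backward consistency.** By (9), the vector in (c) equals
$$\mathbb E_{h\sim\mu}\Big[\varphi(h)\,\gamma\sum_op(o\mid h,a)R(hao,c_o)\Big].$$
Admissibility gives $\mu(h)p(o\mid h,a)\le2|\mathcal A|\,\mu(hao)$. By the inequalities of Bessel and Jensen, the squared norm of the vector is at most
$$\sum_o\sum_h\mu(h)p(o\mid h,a)R(hao,c_o)^2\le2|\mathcal A|\sum_o\|R(\cdot,c_o)\|_\mu^2\le\alpha^2.$$

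The final norm bounds follow from $\|T\|\le B$, from (9), and from the orthonormality of $\varphi$. □

### A.3 Proof of Theorem 1

Put $x_0=u(\varnothing)$, $\rho_a=v(r(\cdot,a))$ and $v_\sigma=v(D(\cdot,\sigma))$. By (1) and the linearity of $v$, Proposition 8 gives a certificate. Since $2\alpha\beta B+2\alpha\le\Delta$, Lemma 7 proves (i).

For (ii), let $J_0=0$ and
$$J_{j+1}(x)=\alpha|x|+\max_a\sum_o\min_y\big\{\beta|S(y-A_{a,o}x)|+J_j(y)\big\}.\tag{10}$$
These are increasing seminorms. Taking $y=0$ bounds them independently of $j$, and also confines the minimizers to a bounded set. They therefore converge, uniformly on bounded sets, to a seminorm $J$ that is a fixed point of (10).

Taking $y=\gamma p(o\mid h,a)u(hao)$ shows that
$$\sup_hJ_{j+1}(u(h))\le2\alpha\beta+\gamma\sup_hJ_j(u(h)).$$
Hence $J(x_0)\le2\alpha\beta B$.

Let $N(z)$ be the least-norm minimizer of $y\mapsto\beta|S(y-z)|+J(y)$. It is positively homogeneous and depends only on $\theta$. By induction on depth, the recurrent labeling of any tree from any root label $x$ has cost at most $J(x)$. Write $\operatorname{Ret}(x,\sigma)$ for its return. By (2),
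$$|\operatorname{Ret}(x,\sigma)-\langle x,v_\sigma\rangle|\le J(x).\tag{11}$$
With (C4), this proves (ii). Part (iv) follows at once.

For (iii), choose a tree $\sigma_h$ at each history in the sum, and put $e_h=\operatorname{Ret}(x(h),\sigma_h)-w(h)D(h,\sigma_h)$. Form two trees that follow the policy for $t$ steps. The first continues with $\sigma_h$ where $e_h>0$, the second where $e_h<0$, and both stop elsewhere. Their errors in (ii) differ by $\sum_h|e_h|$, so this sum is at most $2\Delta$.

The fixed-point equation gives $\sum_oJ(x(hao))\le J(x(h))$, and hence $\sum_hJ(x(h))\le J(x_0)\le\Delta$. Apply (11) and take suprema over the $\sigma_h$. □

### A.4 Proof of Corollary 2

In the first case, $\min\{1,z^2\}\le z$ gives effective rank at most $2d$ at resolution $\xi/d$. In the second, (4) gives effective rank at most $2d$ at resolution $\varepsilon/\sqrt d$. Theorem 1 applies to both.

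For the third case we construct a certificate with $\alpha=12\varepsilon\sqrt d$ and $\beta=2\sqrt d$. Section A.3 then applies with $\Delta=2\alpha\beta B+2\alpha$.

Let $\hat D(h,\sigma)=\langle u(h),v_\sigma\rangle$ be a rank factorization of the approximant, with its $\perp$ column set to zero. Both families of vectors are bounded and span $\mathbb R^k$, where $k\le d$. The Kiefer–Wolfowitz theorem states that a compact spanning set in $\mathbb R^k$ carries a finitely supported distribution with second-moment matrix $\Sigma$ such that $z^\top\Sigma^{-1}z\le k$ on the set.

Apply it to the closures of the two families, and perturb the support points back into the families. After a change of basis, we get $\mu$ and $\nu$ with $\mathbb E_\mu uu^\top=I$ such that (C1) holds for $S=(\mathbb E_\nu v_\sigma v_\sigma^\top)^{1/2}$. Also $|Sx|\le\sup_\sigma|\langle x,v_\sigma\rangle|$.

Define $A_{a,o}$ by (9), $x_0=u(\varnothing)$ and $\rho_a=\mathbb E_\mu[r(\cdot,a)u]$. The Bellman residual
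$$f_\sigma=r(\cdot,a)+\sum_oG_{a,o}\hat D(\cdot,\sigma_o)-\hat D(\cdot,\sigma)$$
is bounded by $2\varepsilon$. The vector in (C3) is $-\mathbb E_\mu[f_\sigma u]$, so (C3) holds by Bessel's inequality. Condition (C4) is immediate.

For (C2), let $z_o=\gamma p(o\mid h,a)u(hao)-A_{a,o}u(h)$. For trees $\sigma,\sigma'$ with root action $a$, and $f=f_\sigma-f_{\sigma'}$,
$$\sum_o\langle z_o,v_{\sigma_o}-v_{\sigma'_o}\rangle=f(h)-\langle u(h),\mathbb E_\mu[fu]\rangle\le4\varepsilon(1+2\sqrt d)\le\alpha.$$
For each $o$, take one of $\sigma_o,\sigma'_o$ to be $\perp$, according to the sign required. This gives $\sum_o|Sz_o|\le\sum_o\sup_\sigma|\langle z_o,v_\sigma\rangle|\le\alpha$. □

## B FILTERING AND LEARNING THEORY

### B.1 Proof of Theorem 3

Use the objects of Proposition 8 and put $\eta=\alpha\beta$. Fix a deterministic policy, and consider only histories of positive probability under it.

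**Least-squares form.** Let $h$ have length $j$. Write $h_t$ for its prefixes, $A_t$ for the matrix of the step from $h_t$ to $h_{t+1}$, and $q_t=|S\hat x(h_t)|$. If $q_t>0$ for all $t<j$, then $\hat x(h)$ is the endpoint $y_j$ of the minimizer of
$$\sum_{t<j}q_t^{-2}\Big(\alpha^2|y_t|^2+\beta^2|S(y_{t+1}-A_ty_t)|^2\Big),\qquad y_0=x_0.\tag{12}$$
Indeed, by induction on $t\ge1$, the minimum of the first $t$ terms given $y_t=y$ is a constant plus $(y-x)^\top P^{-1}(y-x)$, where $(x,P)$ is the filter state at time $t$. Adding $\alpha^2|y|^2/q_t^2$ replaces $(x,P)$ by $(Wx,WP)$. Minimizing through the transition term then gives Algorithm 1.

**Good histories.** Define
$$m(h)=w(h)V^\star(h),\qquad e(h)=\sup_{c\in\mathcal C}|\langle\hat x(h),v(c)\rangle-w(h)c(h)|.$$
Since $\sup_{c\in\mathcal C}|c(h)|=V^\star(h)$, Proposition 8(a) gives
$$(m(h)-e(h))/\beta\le|S\hat x(h)|\le m(h)+e(h).$$
Fix $\kappa\in(0,B]$. Call $h$ *good* if $V^\star(h)\ge\kappa$ and $e(h)\le m(h)/2$. At a good history,
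$$\kappa w(h)/(2\beta)\le|S\hat x(h)|\le2Bw(h).$$

Suppose $j\le L$ and all proper prefixes of $h$ are good. By (C1) and (C2), the sequence $w(h_t)u(h_t)$ gives (12) a value of at most $8L\eta^2\beta^2/\kappa^2$. The minimizer therefore satisfies, for each $t<j$,
$$\max\big\{\alpha|y_t|,\ \beta|S(y_{t+1}-A_ty_t)|\big\}\le\vartheta\,w(h_t),\qquad\vartheta=6B\beta\eta\sqrt L/\kappa.\tag{13}$$

**Summing over paths.** Let $\mathcal F$ be a set of such histories, none a prefix of another. We show that
$$\sum_{h\in\mathcal F}e(h)\le\Gamma:=25\,d|\mathcal O|B^2\beta\eta\sqrt L/\kappa.\tag{14}$$

Choose any $c_h\in\mathcal C$ for each $h\in\mathcal F$. Let $c_{h,t}$ be the result of applying the operators $G_{a,o}$ to $c_h$, backward along $h$, down to time $t$. Then $c_{h,0}(\varnothing)=w(h)c_h(h)$. With $y$ the minimizer of (12) for $h$,
$$\begin{aligned}\langle\hat x(h),v(c_h)\rangle-w(h)c_h(h)={}&-R(\varnothing,c_{h,0})+\sum_t\langle y_{t+1}-A_ty_t,\,v(c_{h,t+1})\rangle\\&-\sum_t\langle y_t,\,v(c_{h,t})-A_t^\top v(c_{h,t+1})\rangle.\end{aligned}\tag{15}$$

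We use two facts. First, let $g$ be a history of length $t$. By repeated use of (3), every signed sum of the $c_{h,t}$, over the $h\in\mathcal F$ that extend $g$, lies in $\mathcal C$. Second, if all signed sums of vectors $z_i\in\mathbb R^k$ have norm at most $b$, then $\sum_i|z_i|\le kb$. This follows by choosing the signs for one coordinate at a time.

Now sum over the $h\in\mathcal F$ that properly extend a fixed $g$. The two facts and Proposition 8(a),(c) give
$$\sum_h|S^{-1}v(c_{h,t+1})|\le|\mathcal O|k\beta,\qquad\sum_h|v(c_{h,t})-A_t^\top v(c_{h,t+1})|\le k\alpha.$$
Similarly, Proposition 8(d) gives $\sum_{h\in\mathcal F}|R(\varnothing,c_{h,0})|\le\alpha$. Sum the absolute values in (15), using (13) and $\sum_gw(g)\le B$. The total is at most $\alpha+(|\mathcal O|+1)kB\vartheta\le\Gamma$, which proves (14).

**Conclusion.** Taking $\lambda=1/w(h)$ or $\lambda=0$ shows that $w(h)\operatorname{err}(h)\le\min\{e(h),m(h)\}$. Fix $t\le L$. The length-$t$ histories whose proper prefixes are all good contribute at most $\Gamma$ to $\gamma^t\mathbb E[\operatorname{err}(h_t)]$.

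Every other length-$t$ history extends a first bad prefix $g$. Rewards are nonnegative, so the values $m(h)$ of the length-$t$ extensions of $g$ sum to at most $m(g)$. Since $g$ is bad, $m(g)\le\kappa w(g)+2e(g)$. The first bad prefixes have total weight at most one, and (14) applies to them. Hence
$$\gamma^t\,\mathbb E[\operatorname{err}(h_t)]\le\kappa+3\Gamma.$$

Choose $\kappa^2=75d|\mathcal O|B^2\beta\eta\sqrt L$. The bound becomes $2\kappa\le\zeta$. If this $\kappa$ exceeds $B$, the claim is trivial because $\operatorname{err}\le B$. For $t>L$, use $\gamma^tB\le\tau\le\zeta$.

The greedy action $a$ satisfies $V^\star(h)-Q^\star(h,a)\le2\operatorname{err}(h)$. By the performance-difference identity, the regret is at most
$$2\sum_t\gamma^t\,\mathbb E[\operatorname{err}(h_t)]\le2L\zeta+2B\tau=O(L\zeta).\qquad\square$$

### B.2 Proof of Theorem 4

Cache the query answers as $\tilde D$, with $\tilde D(\cdot,\perp)=0$. Let $[a]$ be the tree that takes $a$ and stops. Let $[a,o,\sigma]$ be the tree that takes $a$, continues with $\sigma$ after $o$, and otherwise stops. By (1),
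$$Y_{a,o}(h,\sigma):=\tilde D(h,[a,o,\sigma])-\tilde D(h,[a])\quad\text{is within }3\tau\text{ of}\quad\gamma p(o\mid h,a)\tilde D(hao,\sigma).\tag{16}$$

**The hypothesis.** Put $\omega=3K\tau$, $\alpha=5|\mathcal O|\omega\sqrt K$ and $\beta=2$. Maintain a list $\mathcal P$ of histories and a list $\mathcal Q$ of trees, of a common length $n$. Initially they are $(\varnothing)$ and $(\perp)$.

Let $M=\tilde D[\mathcal P,\mathcal Q]$, $\mathbf r_h=\tilde D[h,\mathcal Q]$ and $\mathbf c_\sigma=\tilde D[\mathcal P,\sigma]$, the last two as column vectors. Let $ESF^\top$ be the part of the singular value decomposition of $M$ with singular values above $\omega$. Define
$$u(h)=S^{-1}F^\top\mathbf r_h,\qquad v_\sigma=E^\top\mathbf c_\sigma,\qquad A_{a,o}=S^{-1}F^\top Y_{a,o}[\mathcal P,\mathcal Q]^\top E.$$
Propose this model, with $x_0=u(\varnothing)$ and $\rho_a=v_{[a]}$.

Call a pair $(h,\sigma)$ *novel* if appending it to the two lists more than doubles $\det(I+MM^\top/\omega^2)$. Given a counterexample $\sigma^*$, search the pairs formed from:

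- the histories in $\mathcal P$, their one-step extensions, and the nodes of $\sigma^*$;
- the trees $[a]$, the trees $[a,o,\sigma]$ with $\sigma\in\mathcal Q$, and the subtrees of $\sigma^*$.

Append one novel pair and repeat.

**Few pairs are appended.** Suppose $n\le K$. Apply (4) to the uniform weighting on the two lists, and add the query noise, whose Frobenius norm is at most $n\tau$. Since $\omega\ge3n\tau$,
$$\sum_i\min\{1,s_i(M)^2/\omega^2\}\le d+1.$$
This bounds the dimension. Also $s_1(M)/\omega\le B/\tau$, so
$$2^{n-1}\le\det(I+MM^\top/\omega^2)\le(e+B^2/\tau^2)^{d+1}.$$
By the choice of $K$, the length $n$ never reaches $K$.

**A pair that is not novel is well predicted.** Put
$$\ell=\mathbf r_h^\top(M^\top M+\omega^2)^{-1}\mathbf r_h,\qquad\ell'=\mathbf c_\sigma^\top(MM^\top+\omega^2)^{-1}\mathbf c_\sigma,$$
$$z=\tilde D(h,\sigma)-\mathbf r_h^\top M^\top(MM^\top+\omega^2)^{-1}\mathbf c_\sigma.$$
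The matrix $\begin{pmatrix}\omega I&M\\-M^\top&\omega I\end{pmatrix}$ has determinant $\omega^{2n}\det(I+MM^\top/\omega^2)$. Appending $(h,\sigma)$ borders it, with Schur complement $\begin{pmatrix}\omega(1+\ell)&z\\-z&\omega(1+\ell')\end{pmatrix}$. The ratio that defines novelty is therefore $(1+\ell)(1+\ell')+z^2/\omega^2$.

If the pair is not novel, then $\ell,\ell'\le1$ and $|z|\le\omega$. For every $s>0$,
$$\Big|\frac{s}{s^2+\omega^2}-\frac{\mathbf 1\{s>\omega\}}{s}\Big|\le\frac{\omega}{s^2+\omega^2}.$$
Expanding in singular vectors and applying Cauchy–Schwarz gives
$$|u(h)|\le\sqrt2,\qquad|S^{-1}v_\sigma|\le\sqrt2,\qquad|\tilde D(h,\sigma)-\langle u(h),v_\sigma\rangle|\le2\omega.\tag{17}$$

**Every counterexample exposes a novel pair.** Suppose no searched pair is novel. Then (17) gives (C1) and (C4) on $\sigma^*$.

At a node $h$ of $\sigma^*$, the $o$-th vector in (C2) is $F^\top b$, where
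$$b_\sigma=\gamma p(o\mid h,a)\tilde D(hao,\sigma)-\langle u(h),v_{[a,o,\sigma]}-v_{[a]}\rangle\qquad(\sigma\in\mathcal Q).$$
By (16) and (17), $|b_\sigma|\le3\tau+4\omega\le5\omega$. Thus (C2) holds.

For a subtree $\sigma=(a,(\sigma_o)_o)$ of $\sigma^*$, the vector in (C3) is $E^\top b'$, where
$$b'_h=\tilde D(h,\sigma)-\tilde D(h,[a])-\sum_oY_{a,o}[h,\mathcal Q]\,FS^{-1}v_{\sigma_o}\qquad(h\in\mathcal P).$$
By (16) and (17), the $o$-th summand is within $3\tau\sqrt{2n}\le\omega$ of $\gamma p(o\mid h,a)\langle u(hao),v_{\sigma_o}\rangle$. This inner product is within $2\omega+\tau$ of $D(hao,\sigma_o)$. Equation (1) now gives $|b'_h|\le3\tau+(2+|\mathcal O|)\omega\le5|\mathcal O|\omega$. Thus (C3) holds.

By Lemma 7, the error on $\sigma^*$ is at most $6\alpha B=90|\mathcal O|K^{3/2}\tau B$. So $\sigma^*$ was not a counterexample, a contradiction. Finally, each round examines $O\big((K|\mathcal A||\mathcal O|+|\sigma^*|)^2\big)$ pairs, where $|\sigma^*|$ is the number of nodes. □

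## C DESCRIPTION-LENGTH THEORY

### C.1 Proof of Theorem 5(i)

Assign to each process the model and certificate of Section A.3. The scalars $\alpha,\beta$ are the same for all processes. There are $O(|\mathcal A||\mathcal O|d^2)$ other parameters, each bounded by $\max\{B,\beta\}$. Group the processes by dimension and by the cell of a grid of mesh $\delta\le1$ that contains their parameters.

Take two processes in one group, and mark the second with primes. On any tree $\sigma$, use the labeling $y_h=w'(h)u'(h)$. Since $\sum_h|y_h|\le\beta B$, its cost and its return each change by at most $\delta\Lambda^{O(1)}$ between the two models, where $\Lambda=2d|\mathcal A||\mathcal O|B$. The same bound holds for $|\langle x_0-x'_0,v_\sigma\rangle|$.

Apply (2) and (C4) to this one labeling in both models. This gives
$$|V(\sigma)-V'(\sigma)|\le2\Delta+\delta\Lambda^{O(1)}.$$
For $\delta=\tau\Lambda^{-O(1)}$, the right side is at most $3\Delta$. The name of the group is the required description. □

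### C.2 Proof of Theorem 5(ii)

Let the actions be bits, grouped into consecutive blocks $(x,y)\in\{0,1\}^n\times\{0,1\}^n$. Given $g:\{0,1\}^n\to\{0,1\}$ and $\lambda\in(0,1]$, the last action of each block earns $\lambda g(x)\mathbf 1\{x=y\}$. All other rewards are zero. This is a finite POMDP whose state is the unfinished block. With one observation, trees are finite bit strings.

**Lemma 9** (Fingerprinting)**.** *For every $d\ge4n$, the decision Hankel matrix of this process is entrywise within $6\lambda n/\sqrt d$ of rank $d$.*

*Proof.* We use a small-bias set (Naor & Naor, 1993). Put $m=\lfloor d/(4n)\rfloor\ge d/(8n)$. Draw $b_1,\dots,b_m$ independently and uniformly from $\{0,1\}^n$, and let
$$\phi(z)=\frac1m\sum_{i=1}^m(-1)^{b_i\cdot z}.$$
Then $\phi(0)=1$. For $z\ne0$, Hoeffding's inequality gives $\Pr\big(|\phi(z)|>2\sqrt{n/m}\big)\le2e^{-2n}$. By a union bound, some choice has $|\phi(z)|\le6n/\sqrt d$ for all $z\ne0$.

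Consider the rows whose unfinished block has length $j$. Rewards from later blocks depend only on the column, and contribute rank at most one. If the column completes the current block, that block contributes $\gamma^{2n-1-j}\lambda g(x)\mathbf 1\{x=y\}$. Replace $g(x)\mathbf 1\{x=y\}$ by

- $g(y)\phi(x\oplus y)$ if $j<n$, in which case the column determines $y$;
- $g(x)\phi(x\oplus y)$ if $j\ge n$, in which case the row determines $x$.

Each character in $\phi$ is a row factor times a column factor. So these rows are approximated with rank at most $m+1$ and the stated error. Summing over $j$ gives rank at most $2n(m+1)\le d$. □

Suppose $g(x)\ne g'(x)$. Repeating the block $(x,x)$ makes the values of the two processes differ by an amount that tends to
$$\frac{\lambda\gamma^{2n-1}}{1-\gamma^{2n}}>\frac{\lambda B}{4n}.\tag{18}$$
The inequality holds because $n\le B/4$ gives $\gamma^{2n-1}>1/2$, while $1-\gamma^{2n}\le2n/B$. Take $\lambda=\varepsilon\sqrt d/(6n)\le1$ and let $g$ range over all $2^{2^n}$ Boolean functions. □

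### C.3 Proof of Corollary 6

For $s>1$, we have $\sum_{i>d}s_i\le c\,d^{1-s}/(s-1)$. A polynomially large $d$ makes this smaller than any fixed multiple of $\delta/(B\sqrt{|\mathcal A||\mathcal O|})$. Apply Corollary 2 and Theorem 5(i).

For $s=1$, use the processes of Section C.2 with $\lambda=1$ and $B=4n$. For every weighting and every $d\ge4n$, Lemma 9 gives $\sum_{i>d}s_i^2\le36n^2/d$, and so $s_{2d}\le6n/d$. Hence $s_i\le18n/i$ for $i\ge8n$. For smaller $i$, $s_i\le B\le32n^2/i$. By (18), the $2^{2^n}$ value functions are pairwise more than $1$ apart. □
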